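\documentclass[aps,pre,onecolumn,10pt,a4paper,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Sol}{\mathcal S}
\newcommand{\Band}{\mathcal B}
\newcommand{\Good}{\mathcal E}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Nearest-Neighbor Distances in Logarithmic-Width $K$-SAT:\\ The Limit Law Throughout the Isolation Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the asymptotic distribution of the Hamming distance from a uniform solution to the nearest other solution in random $K$-SAT with $K=\lceil(1+\varepsilon)\log_2N\rceil$, for every fixed $\varepsilon>0$ and every fixed normalized clause density $1/(1+\varepsilon)<\theta<1$. Zhao proved that this distance is $H_2^{-1}(\theta)N+o(N)$ when $\theta$ is at least an explicit constant $\theta_\varepsilon$, and left the lower densities open. We prove the law on the whole interval and show that the fluctuations change type at $\theta_\varepsilon$. Above $\theta_\varepsilon$ they are bounded and follow a discretized Gumbel law. Below it they are Gaussian, on an explicit polynomial scale, and are given to leading order by a weighted count of true literals. At $\theta_\varepsilon$ both contributions appear. These laws hold for the uniform solution measure of a single typical formula. The centering is deterministic, and it is explicit whenever the variance exponent is below $1/2$; for $\varepsilon=1$ this covers the whole interval. If solutions within distance $N/K$ are disregarded, the Gaussian law also holds for fixed $0<\theta\le1/(1+\varepsilon)$.
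\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Random $K$-SAT with clauses wider than $\log_2N$ has a range of densities in which solutions are exponentially numerous, yet almost all of them lie at linear distance from every other solution. Zhao~\cite{Z26} identified this isolation regime and bounded the distance from both sides. The two bounds agree only at high density. Determining the distance in the rest of the regime is the first problem left open in~\cite{Z26}.

We solve this problem and also find the limiting distribution of the distance. At the densities already covered by~\cite{Z26}, this replaces an error $o(N)$ by a law at the resolution of a single coordinate.

\paragraph{Growing width.}
Frieze and Wormald~\cite{FW05} located the satisfiability threshold when $K-\log_2N\to\infty$, and Coja-Oghlan and Frieze~\cite{COF08} found the limiting probability in the critical window. Liu, Gao, and Xu~\cite{LGX12} located the threshold at smaller logarithmic widths. Fang et al.~\cite{FLL26} used the critical Poisson count in a self-referential construction, and Liu and Zhao~\cite{LZ26} characterized the widths at which that count is Poisson. These works count solutions in the entire cube. The nearest-neighbor problem concerns a Hamming ball around one solution, whose points are more strongly correlated.

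\paragraph{Isolation in other models.}
At large constant width, M\'ezard, Mora, and Zecchina~\cite{MMZ05} derived clustering from a forbidden interval of distances, and Achlioptas and Ricci-Tersenghi~\cite{ART09} proved that clusters have frozen variables. Point-like clusters were studied in locked problems by Zdeborov\'a and M\'ezard~\cite{ZM08}. Linear isolation of typical solutions was proved for the symmetric binary perceptron in~\cite{PX21,ALS21}, and for general binary perceptrons by Gong and Li~\cite{GL26}.

\paragraph{Phase structure.}
The formula has $M$ independent uniform clauses, each on $K$ distinct variables, where
\[
 K=\lceil(1+\varepsilon)\log_2N\rceil,\qquad
 M=\left\lfloor\frac{\theta N\ln2}{-\ln(1-2^{-K})}\right\rfloor .
\]
The parameters $\varepsilon>0$ and $0<\theta<1$ are fixed. Let $r=H_2^{-1}(\theta)\in(0,1/2)$, where $H_2$ is binary entropy, and put
\begin{equation}\label{eq:chi}
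 \chi=1+(1+\varepsilon)\log_2\bigl(r^2+(1-r)^2\bigr).
\end{equation}
This exponent is less than one and strictly decreasing in $\theta$. It vanishes at
\[
 \theta_\varepsilon=H_2\Bigl(\tfrac12-\tfrac12\sqrt{2^{\varepsilon/(1+\varepsilon)}-1}\Bigr)>\frac1{1+\varepsilon}.
\]
Theorem~III.6 of~\cite{Z26} gives the typical nearest-neighbor distance $rN+o(N)$ for $\theta\ge\theta_\varepsilon$. For $1/(1+\varepsilon)<\theta<\theta_\varepsilon$ it places the normalized distance between $r$ and $H_2^{-1}(\theta_\varepsilon)$. Our main result, Theorem~\ref{thm:main}, has the following consequences.
\begin{enumerate}
\item \emph{The distance law holds throughout the isolation regime.} For every $1/(1+\varepsilon)<\theta<1$, almost all solutions have nearest-neighbor distance $rN+o(N)$.
\item \emph{The fluctuations have a transition at $\theta_\varepsilon$.} For $\theta>\theta_\varepsilon$ they are of order one, with a discretized Gumbel law. For $1/(1+\varepsilon)<\theta<\theta_\varepsilon$ they are Gaussian and of order $N^{\chi/2}$. One formula covers both cases and the boundary.
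\item \emph{The gap is present before isolation.} For $0<\theta\le1/(1+\varepsilon)$, the Gaussian law holds for the nearest solution beyond distance $N/K$.
\end{enumerate}
In the isolation regime, the centering is the root of an explicit equation whenever $\chi<1/2$. In the remaining cases we locate it up to an error that can exceed the fluctuation scale.

\paragraph{Physical interpretation.}
A clause with $i$ true literals under a solution $s$ removes a fraction close to $r^i(1-r)^{K-i}$ of the assignments at distance $rN$ from $s$. The sum of these fractions acts as a random field that shifts the entropy of the whole shell, and its variance has order $N^\chi$. When $\chi>0$ this field determines the fluctuation of the distance (Theorem~\ref{thm:predictor}). The role of true-literal counts in the failure of the second moment method for $K$-SAT goes back to Achlioptas and Peres~\cite{AP04}.

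In place of a second moment for the shell, we study the largest number of mutually distant solutions in a ball. Replacing a count by a packing number in order to control its increments is an idea of Bollob\'as~\cite{B88}. Here the logarithm of the packing number obeys a deterministic gradient bound with the sharp constant. Wu's logarithmic Sobolev inequality~\cite{Wu00} then bounds its mean from below by a first moment, and the Poincar\'e inequality identifies its fluctuation with the field.

Section~\ref{sec:model} collects notation and estimates. Section~\ref{sec:entropy} analyzes the packing number, and Section~\ref{sec:law} derives the distance law. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the transition and what remains open. The appendices contain the first-moment calculations.

\section{Random ensemble, observables, and Poisson tools}\label{sec:model}
\subsection{Distances and centering constants}
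We follow the notation of~\cite{Z26}. The solution set of $F$ is $\Sol(F)$, its size is $X$, and its uniform measure is $\pi_F$, taken to be zero if $X=0$. For $s\in\Sol(F)$ let
\[
 R_F(s)=\min\{d_H(s,t):t\in\Sol(F),\ t\ne s\},\qquad
 R^\circ_F(s)=\min\{d_H(s,t):t\in\Sol(F),\ d_H(s,t)>N/K\},
\]
with $\min\varnothing=\infty$. We work with $R_F^\circ$. The following result shows that the two distances agree for almost all solutions in the isolation regime.

\begin{theorem}[Isolation, Zhao {\cite[Theorem III.3]{Z26}}]\label{thm:zhao}
If $1/(1+\varepsilon)<\theta<1$ and $0<\delta<r$ are fixed, then $\pi_F(R_F>\delta N)\to1$ in probability.
\end{theorem}

Implicit constants may depend on $\varepsilon$ and $\theta$, and $N$ is always large. We write $N^{-\Omega(1)}$ for a quantity of absolute value at most $N^{-c}$ with a constant $c>0$. Let $H=H_2\ln2$, and define
\[
 \tau_0=\theta N\ln2=NH(r),\quad \ell=\ln\frac{1-r}r,\quad
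 \gamma_j(a)=a^j+(1-a)^j,\quad \kappa(a)=\gamma_2(a)^K-(1-a)^{2K}.
\]
Let $x=x_N$ be the root near $r$ of
\begin{equation}\label{eq:root}
 NH(x)-\tau_0\Bigl[1-(1-x)^K+\tfrac12\kappa(x)\Bigr]
 =\frac12\ln\frac{2\pi Nr(1-2r)^2}{1-r}.
\end{equation}
On a small fixed neighborhood of $r$, the left side is $N[H(x)-H(r)+N^{-\Omega(1)}]$ and its derivative is $N[H'(x)+o(1)]>0$. The root is therefore unique there, and $x=r+N^{-\Omega(1)}$. We abbreviate $\gamma_j=\gamma_j(x)$ and $\kappa=\kappa(x)$, so that $\kappa\sim\gamma_2^K\sim\gamma_2(r)^K$. Set
\begin{equation}\label{eq:sigma}
 \sigma^2=\tau_0\kappa=\Theta(N^\chi),\qquad \bs=1+\sigma,\qquad \lambda=N2^{-\theta K}.
\end{equation}
The weighted arithmetic--geometric mean inequality gives $2^{-\theta}=r^r(1-r)^{1-r}<\gamma_2(r)$. Hence $\lambda=o(\sigma^2)$. At $\theta=\theta_\varepsilon$ the same inequality shows that $\theta_\varepsilon>1/(1+\varepsilon)$.

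If $i(C,s)$ is the number of literals of the clause $C$ that are true under $s$, the field at $s$ is
\begin{equation}\label{eq:field}
 L_F(s)=\sum_{C\in F}x^{i(C,s)}(1-x)^{K-i(C,s)}-\tau_0\bigl[1-(1-x)^K\bigr].
\end{equation}
The proofs use three auxiliary scales,
\[
 n=\bs\ln^2N,\qquad w=\bs^2\ln^3N,\qquad \eta=n/\sqrt N.
\]
Since $\chi<1$, they satisfy
\begin{equation}\label{eq:scales}
 N^{-1/2}\le\eta=N^{-\Omega(1)},\qquad n+\sigma^2+\lambda=o(w),\qquad
 w=o(\eta^2N),\qquad \kappa=o(\eta^2).
\end{equation}

\subsection{Clauses as a Poisson process}
Identify a clause $C$ with the subcube of assignments that falsify it. Its support is the set of its $K$ fixed coordinates. Let $\nu$ give mass $\binom NK^{-1}$ to every clause, so that the total mass is $2^K$ and $\nu(C\ni y)=1$ for every assignment $y$. If a nonempty set $B$ of assignments has $d$ nonconstant coordinates, then
\[
 \nu(C\supseteq B)=\rho(d):=\binom{N-d}K\Big/\binom NK,\qquad
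 1-\frac{Kd}N\le\rho(d)\le\Bigl(1-\frac dN\Bigr)^K.
\]
In a Poisson formula of intensity $\Lambda$, the clause multiplicities are independent Poisson variables with means $\Lambda(\{C\})$. Conditioning on $s$ being a solution turns the intensity $\tau\nu$ into $\tau\nu_s$, where $\nu_s$ is the restriction of $\nu$ to clauses not containing $s$. We write $\Pp_\tau$ and $\E_\tau$ for the planted law, of intensity $\tau\nu_0$, where $0$ is the all-zero assignment.

For a function $f$ of the formula, $D_Cf$ denotes the change in $f$ when one copy of $C$ is added.

\begin{lemma}[Poisson inequalities~\cite{Wu00,LP17}]\label{lem:poisson}
Consider a Poisson formula of intensity $\Lambda$.
\begin{enumerate}
\item[(a)] If $\E f^2<\infty$, then $\Var f\le\E\int(D_Cf)^2\,d\Lambda$.
\item[(b)] If $f$ is bounded, $D_Cf\le0$, and $\int(D_Cf)^2\,d\Lambda\le v$ for every formula, then $\ln\E e^f\le\E f+v/2$.
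\item[(c)] If $f$ is bounded, then $\frac d{dt}\E_{\Lambda+t\Lambda'}f=\E_{\Lambda+t\Lambda'}\int D_Cf\,d\Lambda'$ for every further intensity $\Lambda'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the Poisson Poincar\'e inequality, and (c) follows by differentiating the Poisson weights. With $\Ent V=\E[V\ln V]-\E V\ln\E V$, Wu's inequality states that
\[
 \Ent(e^f)\le\E\Bigl[e^f\int\bigl(D_Cf\,e^{D_Cf}-e^{D_Cf}+1\bigr)d\Lambda\Bigr].
\]
We use Herbst's argument. Since $ue^u-e^u+1\le u^2/2$ for $u\le0$, for $t>0$ we have
$\frac d{dt}(t^{-1}\ln\E e^{tf})=\Ent(e^{tf})/(t^2\E e^{tf})\le v/2$. Integration over $0<t\le1$ gives (b).
\end{proof}

\subsection{Counting and separation estimates}
Write $|y|$ for Hamming weight, and put
\[
 \Band=\{y:\ \bigl||y|-xN\bigr|\le2w\},\qquad A_h=\{y\in\Band:|y|\le h\}.
\]
Two assignments are \emph{far} if their distance is at least $(1-\gamma_2-\eta)N$; note that $1-\gamma_2=2x(1-x)$. A set is \emph{separated} if its points are pairwise far. Let $g(C)=x^i(1-x)^{K-i}$, where $i=i(C,0)$ is the number of coordinates fixed to one in $C$. In particular, $g\le(1-x)^K=o(1)$.

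\begin{lemma}[Clause masses]\label{lem:mass}
The following estimates hold uniformly.
\begin{enumerate}
\item[(a)] $\int g\,d\nu_0=1-(1-x)^K$, $\int g^2d\nu_0=\kappa$, and $\int g^3d\nu_0\le\gamma_3^K=O(\eta\kappa)$.
\item[(b)] If a nonempty set $B\subseteq\Band$ has at most $\eta N$ nonconstant coordinates, then
\[
 \nu_0(C\supseteq B)=1-N^{-\Omega(1)},\qquad \int_{C\supseteq B}g\,d\nu_0=(1+O(K\eta))\kappa.
\]
\item[(c)] If $y,y'\in\Band$ are far, then $\nu_0(C\ni y,y')\le(1+O(K\eta))\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
The clauses with $i$ ones have $\nu$-mass $\binom Ki$, and $\nu_0$ retains those with $i\ge1$. Together with $\gamma_3\le\gamma_2^{3/2}$ and~\eqref{eq:scales}, this proves (a).

Suppose a set of assignments has $a_b$ coordinates identically equal to $b$, for $b=0,1$. If $a_b=(\alpha_b+O(\eta))N$ with $\alpha_b$ bounded away from zero, the clauses with $i$ ones that contain the set have mass
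\[
 \binom{a_1}i\binom{a_0}{K-i}\Big/\binom NK=(1+O(K\eta))\binom Ki\alpha_1^i\alpha_0^{K-i}.
\]
In (b), take $(\alpha_1,\alpha_0)=(x,1-x)$ and sum over $i\ge1$, with or without the weight $g$. In (c), $a_1=(|y|+|y'|-d_H(y,y'))/2\le(x^2+\eta)N$, and likewise $a_0\le((1-x)^2+\eta)N$. The displayed mass increases with $a_0$ and $a_1$, so summation with $(\alpha_1,\alpha_0)=(x^2,(1-x)^2)$ gives the bound.
\end{proof}

Let $Z(A)$ be the number of solutions in $A$. The next two lemmas hold uniformly for $|\tau-\tau_0|\le n$. They are proved in Appendices~\ref{app:shell} and~\ref{app:cluster}.

\begin{lemma}[Mean counts]\label{lem:first}
Under $\Pp_\tau$, the expected number of solutions with $N/K<|y|\le xN-w/2$ is $e^{-\Omega(w)}$, and $\E_\tau Z(\Band)\le e^{O(w)}$. Uniformly over integers $h$ with $|h-xN|\le w$,
\begin{equation}\label{eq:first}
 \ln\E_\tau Z(A_h)=\tau_0-\tau+\tfrac12\sigma^2+(\ell+o(1))(h-xN)+o(\bs).
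\end{equation}
\end{lemma}

\begin{lemma}[Cluster decomposition]\label{lem:cluster}
Under $\Pp_\tau$ the following hold.
\begin{enumerate}
\item[(a)] Given that $y\in\Band$ is a solution, the expected number of solutions in $\Band$ that are not far from $y$, including $y$, is at most $e^{2\lambda}+o(1)$. Also $\E_\tau Z(\Band)^2\le e^{O(w)}$.
\item[(b)] The following event $\Good$ has probability $1-e^{-\Omega(w)}$. No solution has weight in $(N/K,xN-w]$. The solutions in $\Band$ split into clusters, each with fewer than $\eta N$ nonconstant coordinates, and points in different clusters are far.
\end{enumerate}
\end{lemma}

\section{Fluctuations of the cluster entropy}\label{sec:entropy}
For $A\subseteq\{0,1\}^N$, let $Y(A)$ be the largest size of a separated set of solutions in $A$, and put
\[
 \Phi(A)=\ln(Y(A)+J),\qquad J=N^52^K.
\]
Thus $\ln J=O(\ln N)=o(n)$. On $\Good$, if $A\subseteq\Band$, then $Y(A)$ is the number of clusters meeting $A$.

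Join two solutions in $A$ when they are not far. The Caro--Wei bound~\cite{AS16} gives $Y(A)\ge\sum_y1/(1+\deg y)$. Conditional Jensen's inequality and Lemma~\ref{lem:cluster}(a) then yield
\begin{equation}\label{eq:carowei}
 \ln\E_\tau Y(A)\ge\ln\E_\tau Z(A)-2\lambda-o(1)\qquad(A\subseteq\Band,\ |\tau-\tau_0|\le n).
\end{equation}

\subsection{The effect of one clause}
We use the vector argument behind the Johnson bound for codes~\cite{J62}. For $y\in\Band$ let $v_y=(y-x\one)/\sqrt N$, so that $\|v_y\|^2=x(1-x)+O(w/N)\le1$. Far points of $\Band$ satisfy $\langle v_y,v_{y'}\rangle\le\eta/2+O(w/N)\le\eta$. Every nonempty separated set $T\subseteq\Band$ therefore satisfies
\begin{equation}\label{eq:johnson}
 \Bigl\|\frac1{|T|}\sum_{y\in T}v_y\Bigr\|^2\le\eta+\frac1{|T|}.
\end{equation}

\begin{lemma}[Deterministic gradient bound]\label{lem:gradient}
Take any formula and any $A\subseteq\Band$. Let $T$ be a largest separated set of solutions in $A$, and put $u(C)=|T\cap C|/(|T|+J)$. Then, uniformly,
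\begin{gather}
 0\le-D_C\Phi(A)\le\min\{N,-\ln(1-u(C))\},\qquad \nu(u>1/2)=O(N^{-4}\kappa),\label{eq:jump}\\
 \int(D_C\Phi(A))^2\,d\nu_0\le(1+O(K\eta))\kappa.\label{eq:gradient}
\end{gather}
\end{lemma}
\begin{proof}
After $C$ is added, $T\setminus C$ is still a separated set of solutions. This fact and $Y(A)\le2^N$ give the first assertion.

Fix $I\subseteq[N]$. Consider the points of $T$ with more than $x|I|+2\sqrt\eta N$ ones in $I$. If there are any, their mean vector has inner product greater than $2\sqrt\eta$ with $\one_I/\sqrt N$. By~\eqref{eq:johnson} they number at most $1/(3\eta)$. The same argument applies to the opposite deviation. So all but $1/\eta$ points of $T$ have $x|I|\pm2\sqrt\eta N$ ones in $I$.

Fix $j\ge3$ and choose $y_1,\dots,y_j\in T$ in order. At each step, apply this observation to the coordinates where all previous points equal one, and to those where they all equal zero. Apart from at most $2j|T|^{j-1}/\eta$ tuples, the $j$ points all agree on at most $(\gamma_j+4j\sqrt\eta)N$ coordinates. Expanding $u^j$ as a sum over tuples gives
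\begin{equation}\label{eq:umoment}
 \int u^j\,d\nu\le(\gamma_j+4j\sqrt\eta)^K+\frac{2j}{\eta J}
 =(1+o(1))\gamma_j^K+O(N^{-4}\kappa),
\end{equation}
because $2^{-K}=O(\kappa)$. For a fixed $j$ with $\gamma_j(r)<2^{-5}$, the right side is $O(N^{-4}\kappa)$. Markov's inequality completes~\eqref{eq:jump}.

For $u\le1/2$ we have $\ln^2(1-u)\le u^2+3u^3$. The left side of~\eqref{eq:gradient} is thus at most
\[
 \int u^2d\nu_0+3\int u^3d\nu+N^2\nu(u>1/2).
\]
By Lemma~\ref{lem:mass}(c), the first term is at most $1/J+(1+O(K\eta))\kappa$. The other terms and $1/J$ are $O(\eta\kappa)$, by~\eqref{eq:umoment} and Lemma~\ref{lem:mass}(a).
\end{proof}

Lemma~\ref{lem:poisson} now gives, for every $\tau>0$ and every deterministic $A\subseteq\Band$,
\begin{equation}\label{eq:conc}
 \Var_\tau\Phi(A)\le(1+O(K\eta))\tau\kappa,\qquad
 \E_\tau\Phi(A)\ge\ln\E_\tau Y(A)-\tfrac12(1+O(K\eta))\tau\kappa .
\end{equation}

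\subsection{Reduction to a linear statistic}
We first stop slightly before the target density, while many clusters remain. For the rest of this section the law is $\Pp_{\tau_1}$ with $\tau_1=\tau_0-n$. Define
\[
 m(h)=\E\Phi(A_h),\qquad L=\sum_{C\in F}g(C)-\tau_1\int g\,d\nu_0,\qquad \Delta=\bs^2K\eta+\lambda .
\]
The variable $L$ is centered, with variance $\tau_1\kappa=\sigma^2+o(\bs)$. Its characteristic function is $\exp\{\tau_1\int(e^{itg}-1-itg)\,d\nu_0\}$. Since $\max g\to0$, for each fixed $t$,
\begin{equation}\label{eq:clt}
 \E e^{itL/\bs}=e^{-t^2\sigma^2/(2\bs^2)}+o(1).
\end{equation}

\begin{proposition}[Linearization]\label{prop:linear}
Let $h$ be an integer sequence with $|h-xN|\le w$. Then
\begin{equation}\label{eq:mlower}
 m(h)\ge n+(\ell+o(1))(h-xN)-O(\Delta)-o(\bs).
\end{equation}
If $m(h)\ge n/4$, then also
\begin{align}
 \ln Y(A_h)&=m(h)-L+\op(\bs),\label{eq:linear}\\
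 m(h)&=n+(\ell+o(1))(h-xN)+O(\Delta)+o(\bs).\label{eq:mean}
\end{align}
\end{proposition}
\begin{proof}
Combining~\eqref{eq:first}, \eqref{eq:carowei}, and~\eqref{eq:conc} gives~\eqref{eq:mlower}.

Assume $m(h)\ge n/4$, and omit the argument $A_h$. By~\eqref{eq:conc} and Chebyshev's inequality, the event $\Good\cap\{\ln Y\ge n/8\}$ has probability $1-o(1)$. On this event $J=o(Y)$, so $\Phi=\ln Y+o(1)$. Let $B_1,\dots,B_Y$ be the clusters meeting $A_h$. Adding $C$ destroys each cluster that it contains, and hence
\[
 -D_C\Phi\ge\frac{|\{i:B_i\subseteq C\}|}{Y+J}.
\]
By Lemma~\ref{lem:mass}(b), $\int(-D_C\Phi)g\,d\nu_0\ge(1-o(1))\kappa$ on this event. Elsewhere the integral is nonnegative. Since $D_CL=g(C)$, the Poincar\'e inequality and~\eqref{eq:gradient} give
\[
 \Var(\Phi+L)\le\tau_1\E\int(D_C\Phi+g)^2d\nu_0
 \le\tau_1\kappa\bigl[(1+o(1))-2(1-o(1))+1\bigr]=o(\sigma^2).
\]
This proves~\eqref{eq:linear}.

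As $Z\ge Y$, it follows that $\E[Ze^L]\ge e^{m(h)-o(\bs)}$. Conditioning on $y\in A_h$ being a solution deletes the clauses that contain $y$. By Lemma~\ref{lem:mass}(a,b),
\[
 \ln\E[e^L\mid y\in\Sol(F)]
 =\tau_1\int(e^g-1-g)\,d\nu_0-\tau_1\int_{C\ni y}(e^g-1)\,d\nu_0
 \le-\bigl(\tfrac12-O(K\eta)\bigr)\tau_1\kappa .
\]
Summing over $y$ gives $m(h)\le\ln\E Z-\sigma^2/2+O(\Delta)+o(\bs)$. With~\eqref{eq:first} and~\eqref{eq:mlower}, this is~\eqref{eq:mean}.
\end{proof}

\subsection{Dependence on the radius}
The error $\Delta$ in~\eqref{eq:mean} can exceed $\sigma$. To control increments of $m$ on the scale $\sigma$, we compare balls of different radii by flipping a block of coordinates.

\begin{lemma}[Entropy slope]\label{lem:slope}
Suppose $\theta<\theta_\varepsilon$. Let $h$ and $h+k$ be integer sequences within $w$ of $xN$, with $0\le k=O(\sigma)$ and $m(h+k)\ge n/2$. Then
\[
 m(h+k)-m(h)=\ell k+o(\sigma).
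\]
\end{lemma}
\begin{proof}
Here $\sigma$ grows as a power of $N$. Put $z=\lceil\eta^{1/4}\sigma\rceil=o(\sigma)$, $\alpha_1=x$, and $\alpha_0=1-x$. For $I\subseteq[N]$ of size $d=O(\sigma)$ and $b\in\{0,1\}$, let $U_b(I)$ be the set of assignments equal to $b$ on all but at most $z$ coordinates of $I$.

\emph{Step 1: the cost of prescribing a block.} We show that if $m(h')\ge n/4$, then
\begin{equation}\label{eq:block}
 \E\Phi(A_{h'}\cap U_b(I))=m(h')+d\ln\alpha_b+o(\sigma).
\end{equation}
By permutation symmetry, the law of
\[
 \Xi=\sigma^{-1}\bigl[\Phi(A_{h'}\cap U_b(I))-\Phi(A_{h'})-d\ln\alpha_b\bigr]
\]
depends on $I$ only through $d$. Its variance is bounded by~\eqref{eq:conc}. It therefore suffices to prove $\Xi\to0$ in probability, and for this we may choose $I$ uniformly and independently of $F$. Condition on a formula satisfying $\Good$ and $\ln Y(A_{h'})\ge n/8$, an event of probability $1-o(1)$.

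For the lower bound, start from a largest separated set of solutions in $A_{h'}$ and reveal the elements of $I$ one at a time. Call a coordinate balanced if the fraction of ones in the current set is within $\eta^{1/4}$ of $x$. At a balanced coordinate, keep only the points with value $b$. At any other coordinate, keep all points. The set always has size at least
\[
 Y(A_{h'})(\alpha_b-\eta^{1/4})^d=Y(A_{h'})\alpha_b^de^{o(\sigma)}\ge e^{n/9},
\]
which is much larger than $J$ and $1/\eta$. By~\eqref{eq:johnson}, at most $2\sqrt\eta N$ coordinates are unbalanced at any step. The expected number of unbalanced steps is therefore at most $3\sqrt\eta\,d=o(z)$. With high probability the final set lies in $U_b(I)$.

For the upper bound, a cluster has at most $(\alpha_b+2\eta)N$ coordinates at which one of its members equals $b$. With $z'=\min\{z,d\}$, it meets $U_b(I)$ with probability at most
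\[
 \binom d{z'}(\alpha_b+2\eta)^{d-z'}=\alpha_b^de^{o(\sigma)}.
\]
By Markov's inequality, $Y(A_{h'}\cap U_b(I))\le NY(A_{h'})\alpha_b^de^{o(\sigma)}$ with high probability. Since $\ln N=o(\sigma)$, this proves~\eqref{eq:block}.

\emph{Step 2: translation.} We show that, for every $A\subseteq\Band$,
\begin{equation}\label{eq:translate}
 \E\Phi(A\oplus\one_I)=\E\Phi(A)+o(\sigma).
\end{equation}
The left side is the mean of $\Phi(A)$ under the intensity $\tau_1\nu_{\one_I}$. This intensity differs from $\tau_1\nu_0$ only on the set $\mathcal D$ of clauses containing exactly one of $0$ and $\one_I$. The support of such a clause meets $I$. If the clause also contains $y\in\Band$, then $y$ vanishes on the part of its support outside $I$. Thus
\[
 \nu(C\in\mathcal D,\ C\ni y)\le d\binom{N-|y|+d}{K-1}\Big/\binom NK=\frac dN\,N^{-\Omega(1)}.
\]
By~\eqref{eq:jump}, for every formula,
\[
 \tau_1\int_{\mathcal D}|D_C\Phi(A)|\,d\nu\le2\tau_1\int_{\mathcal D}u\,d\nu+\tau_1N\nu(u>1/2)=o(\sigma).
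\]
Use Lemma~\ref{lem:poisson}(c) to compare each of the two intensities with their minimum. This gives~\eqref{eq:translate}.

\emph{Step 3: comparison of radii.} Deleting the points of weight at most $xN-w$ from a set $A\subseteq\Band$ changes $\E\Phi(A)$ by at most $N\Pp(\Good^c)=o(1)$. We make this deletion before each translation. Since $d=o(w)$, translated points then have weight at least $xN-2w$.

Take $d=k+2z$. Flipping $I$ lowers the weight of a point of $U_1(I)$ by at least $k$, so it maps $A_{h+k}\cap U_1(I)$, after the deletion, into $A_h\cap U_0(I)$. Steps 1 and 2 give
\[
 m(h+k)+d\ln x\le\E\Phi(A_h\cap U_0(I))+o(\sigma).
\]
In particular $m(h)\ge n/2-O(\sigma)\ge n/4$. So~\eqref{eq:block} applies to the right side as well, and $m(h+k)-m(h)\le\ell k+o(\sigma)$.

Now take $d=k$. Flipping $I$ maps $A_h\cap U_0(I)$, after the deletion, into $A_{h+k}\cap U_1(I)$. Hence $m(h)+k\ln(1-x)\le m(h+k)+k\ln x+o(\sigma)$, which is the reverse inequality.
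\end{proof}

\begin{corollary}[Centered cluster entropy]\label{cor:center}
There is a deterministic sequence
\begin{equation}\label{eq:center}
 c_N=xN+O\bigl(\sigma^3N^{-1/2}\ln^3N+N2^{-\theta K}\bigr)
\end{equation}
such that, for every integer sequence $h=c_N+O(\bs)$, under $\Pp_{\tau_1}$,
\begin{equation}\label{eq:expansion}
 \ln Y(A_h)=n+\ell(h-c_N)-L+\op(\bs).
\end{equation}
One may take $c_N=xN$ if $\theta>1/(1+\varepsilon)$ and $\chi<1/2$.
\end{corollary}
\begin{proof}
If $\theta\ge\theta_\varepsilon$, then $\bs=O(1)$ and $\Delta=o(1)$. Take $c_N=xN$. By~\eqref{eq:mlower}, $m(h)\ge n/4$, and~\eqref{eq:linear}--\eqref{eq:mean} give the claim.

Let $\theta<\theta_\varepsilon$. The function $m$ is nondecreasing. At $h=\lfloor xN-w/2\rfloor$, Lemma~\ref{lem:first} gives $m(h)\le\ln(\E Z(A_h)+J)<n$. At $h=\lceil xN+w/2\rceil$, \eqref{eq:mlower} gives $m(h)>n$. Let $c_N$ be the least integer with $m(c_N)\ge n$.

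Lemma~\ref{lem:slope}, applied to $c_N-1$ and $c_N$, shows that $m(c_N)=n+o(\sigma)$. Applied to $c_N$ and any $h=c_N+O(\sigma)$, it gives $m(h)=n+\ell(h-c_N)+o(\sigma)$. Now~\eqref{eq:linear} yields~\eqref{eq:expansion}, and~\eqref{eq:mean} yields $c_N=xN+O(\Delta)+o(\sigma)$.

A shift of $c_N$ by $o(\sigma)$ preserves~\eqref{eq:expansion}, so the last term can be removed. This gives~\eqref{eq:center}. If $\theta>1/(1+\varepsilon)$ and $\chi<1/2$, then $\Delta=o(\sigma)$ can be removed too.
\end{proof}

\section{The nearest-neighbor law}\label{sec:law}
Let $G$ be a standard normal variable. With $c_N$ from Corollary~\ref{cor:center}, define
\[
 \Psi_N(h)=\E\exp\bigl\{-e^{\ell(h-c_N)+\sigma G}\bigr\}.
\]

\subsection{Disappearance of the last clusters}
\begin{proposition}[Planted distance law]\label{prop:planted}
Let $\tau=\tau_0+o(1)$. For every integer sequence $h=c_N+O(\bs)$,
\[
 \Pp_\tau(R_F^\circ(0)>h)=\Psi_N(h)+o(1).
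\]
If $\theta<\theta_\varepsilon$, then also $\ell(R_F^\circ(0)-c_N)=L_F(0)+\op(\sigma)$ under $\Pp_\tau$.
\end{proposition}
\begin{proof}
Generate $F$ in two independent rounds, with intensities $\tau_1\nu_0$ and $n'\nu_0$, where $n'=\tau-\tau_1=n+o(1)$. The quantities $Y=Y(A_h)$ and $L$ refer to the first round. Condition on that round and assume that it satisfies $\Good$. Then $R_F^\circ(0)>h$ exactly when the second round removes every solution in $A_h$. Call this event extinction.

Form a set $T\subseteq A_h$ by taking one point from each of the $Y$ clusters meeting $A_h$. Let $V$ count the points of $T$ that survive the second round. Let $V^+$ count those of the $Y$ clusters that are not contained in any single second-round clause. Then $V\le V^+$. Extinction follows from $V^+=0$ and implies $V=0$. By Lemma~\ref{lem:mass}(b), the conditional means satisfy
\begin{equation}\label{eq:V}
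 Ye^{-n'}\le\E V\le\E V^+\le Ye^{-n+o(\bs)}.
\end{equation}

\emph{The case $\theta\ge\theta_\varepsilon$.} Here $n=O(\ln^2N)$, and $\ln Y-n$ is tight by~\eqref{eq:expansion}. We may therefore restrict $Ye^{-n}$ to a compact subset of $(0,\infty)$. Then~\eqref{eq:V} gives $\E(V^+-V)=o(1)$.

For fixed $j$, the clauses containing at least one of $j$ given points of $T$ have $\nu_0$-mass $j-N^{-\Omega(1)}$, by Lemma~\ref{lem:mass}(b,c) and Bonferroni's inequality. The $j$th factorial moment of $V$ is thus $(Ye^{-n})^j+o(1)$, uniformly over the first rounds under consideration. By the method of moments, the conditional probability of extinction is $\exp\{-Ye^{-n}\}+o(1)$. Averaging with~\eqref{eq:expansion} and~\eqref{eq:clt} gives $\Psi_N(h)+o(1)$.

\emph{The case $\theta<\theta_\varepsilon$.} Fix $\delta>0$. If $\ln Y\le n-\delta\sigma$, then $\E V^+\to0$, and extinction has conditional probability $1-o(1)$. If $\ln Y\ge n+\delta\sigma$, apply~\eqref{eq:conc} to the second round alone with $A=T$. For that formula $\Phi(T)=\ln(V+J)$. Since $n'\kappa=o(\sigma)$, this variable has mean at least $\delta\sigma-o(\sigma)$ and variance $o(\sigma)$. As $\ln J=o(\sigma)$, Chebyshev's inequality gives $V>0$ with conditional probability $1-o(1)$.

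By~\eqref{eq:clt}, $L/\sigma$ converges to a standard normal variable. Letting $\delta\downarrow0$ and using~\eqref{eq:expansion}, we find that the events
\[
 \{R_F^\circ(0)>h\}\quad\text{and}\quad\{L>\ell(h-c_N)\}
\]
differ by an event of probability $o(1)$. The second has probability $\Psi_N(h)+o(1)$ because $\sigma\to\infty$.

Apply this comparison at the finitely many radii $\lfloor c_N+i\delta\sigma\rfloor$ with $i\in\mathbb Z$ and $|i|\le\delta^{-2}$, and let $\delta\downarrow0$. It follows that $\ell(R_F^\circ(0)-c_N)=L+\op(\sigma)$. Finally, $L_F(0)-L$ has mean $o(1)$ and variance $n'\kappa=o(\sigma)$.
\end{proof}

\subsection{Self-averaging over the solutions of one formula}
The planted law averages over formulas. We next show that the same law is seen within one formula. Put $\mu=2^{(1-\theta)N}$, and let $W_h$ count the solutions $s$ with $R_F^\circ(s)\le h$.

\begin{lemma}[Concentration of the distance counts]\label{lem:quenched}
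Take a Poisson formula of intensity $\tau\nu$ with $\tau=\tau_0+o(1)$, and an integer sequence $h=c_N+O(\bs)$. Then
\[
 X/\mu=1+\op(1),\qquad W_h/\mu=1-\Psi_N(h)+\op(1).
\]
\end{lemma}
\begin{proof}
We have $\E X=2^Ne^{-\tau}\sim\mu$. Proposition~\ref{prop:planted} gives $\E W_h=\mu(1-\Psi_N(h)+o(1))$. It remains to prove concentration.

Fix $\zeta>0$ with $N(1/2+\zeta)^K\to0$. Let $\Pi$ count ordered pairs of solutions, equal or distinct, at distance less than $(1/2-\zeta)N$. Then
\begin{equation}\label{eq:pairs}
 \E\Pi=(\E X)^2\,2^{-N}\sum_{d<(1/2-\zeta)N}\binom Nd e^{\tau\rho(d)}\le\mu^2e^{-\Omega(N)}.
\end{equation}
To see the inequality, fix a small $a>0$ with $H_2(a)<1-\theta$. For $d\le aN$ use $\rho\le1$. For $d>aN$ use $\tau\rho(d)=o(N)$ and the binomial tail bound.

The Poincar\'e inequality gives
\[
 \Var X\le\tau\E\sum_{s,s'\in\Sol(F)}\rho(d_H(s,s'))\le o(\E X^2)+\tau\E\Pi,
\]
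so $\Var X=o(\mu^2)$.

Let $W$ count the solutions having another solution at a distance in $[xN-2w,h]$, and put $W'=\min\{W,\lceil2\mu\rceil\}$. Then $W'\le W\le W_h$. Lemma~\ref{lem:first} gives $\E(W_h-W)=o(\mu)$, and $\E(W-W')\le\E(X-2\mu)_+=o(\mu)$. It suffices to show that $\Var W'=o(\mu^2)$.

Choose a set $T$ of $W'$ solutions counted by $W$. For each $s\in T$ choose a solution $y_s$ at a distance in the required interval. Then
\[
 |D_CW'|\le|\{s\in T:s\in C\}|+|\{s\in T:y_s\in C\}|.
\]
For a solution $y$, let $b(y)$ count the solutions $s$ with $s\oplus y\in\Band$. Put $Q=e^{\eta N}$ and $T'=\{s\in T:b(y_s)>Q\}$. By Lemma~\ref{lem:cluster}(a),
\[
 \E|T'|\le Q^{-1}\E\sum_{y\in\Sol(F)}b(y)^2=Q^{-1}\,\E X\;\E_\tau Z(\Band)^2\le\mu e^{-\eta N/2}.
\]
The map $s\mapsto y_s$ is at most $Q$-to-one on $T\setminus T'$. Consequently
\begin{align*}
 \int(D_CW')^2d\nu
 &\le2\sum_{s,s'\in T}\bigl[\rho(d_H(s,s'))+\rho(d_H(y_s,y_{s'}))\bigr]\\
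 &\le4|T|^2(1/2+\zeta)^K+2(1+Q^2)\Pi+4|T||T'|.
\end{align*}
Since $|T|\le\lceil2\mu\rceil$ and $Q=e^{o(N)}$, the right side has expectation $o(\mu^2/N)$. The Poincar\'e inequality completes the proof.
\end{proof}

\subsection{The law under the uniform solution measure}
We return to the ensemble with exactly $M$ clauses.

\begin{theorem}[Limit law for the nearest-neighbor distance]\label{thm:main}
Fix $\varepsilon>0$ and $0<\theta<1$. Let $\ell=\ln((1-r)/r)$, and define $x_N$ and $\sigma$ by~\eqref{eq:root} and~\eqref{eq:sigma}. There is a deterministic sequence
\[
 c_N=Nx_N+O\bigl(\sigma^3N^{-1/2}\ln^3N+N2^{-\theta K}\bigr)=H_2^{-1}(\theta)N+o(N)
\]
such that, with $G$ standard normal,
\begin{equation}\label{eq:main}
 \sup_{h\in\mathbb Z}\Bigl|\pi_F(R_F^\circ>h)-\E\exp\bigl\{-e^{\ell(h-c_N)+\sigma G}\bigr\}\Bigr|\xrightarrow{\mathbb P}0 .
\end{equation}
If $\theta>1/(1+\varepsilon)$, then~\eqref{eq:main} holds with $R_F$ in place of $R_F^\circ$. If in addition $\chi<1/2$, one may take $c_N=Nx_N$.
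\end{theorem}
\begin{proof}
We place $F$ between two Poisson formulas, as in~\cite{LZ26}. Let $\xi=(N2^{-K})^{1/4}=o(1)$. Let independent uniform clauses arrive at total rate $2^K$. Let $F$ consist of the first $M$ arrivals, and $F_\pm$ of those arriving by time $\tau_0\pm\xi$. The $M$th arrival time has mean $M2^{-K}=\tau_0+O(\xi^4)$ and variance $O(\xi^4)$. Hence $F_-\subseteq F\subseteq F_+$ with high probability.

Both $X$ and $W_h$ are nonincreasing under the addition of clauses. The conclusions of Lemma~\ref{lem:quenched} therefore pass from $F_\pm$ to $F$. For every integer sequence $h=c_N+O(\bs)$, this gives
\[
 \pi_F(R_F^\circ>h)=\Psi_N(h)+\op(1).
\]
Fix an integer $k\ge2$. For $1\le i<k$, let $h_i$ be the least integer with $\Psi_N(h_i)\le i/k$, so that $h_i=c_N+O(\bs)$. Both functions in~\eqref{eq:main} are nonincreasing in $h$. Convergence at the points $h_i$ and $h_i-1$ thus bounds the supremum by $1/k+\op(1)$. Letting $k\to\infty$ proves~\eqref{eq:main}.

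For $\theta>1/(1+\varepsilon)$, Theorem~\ref{thm:zhao} gives $\pi_F(R_F\ne R_F^\circ)=\op(1)$. The assertions about $c_N$ are those of Corollary~\ref{cor:center}.
\end{proof}

\begin{corollary}[Gumbel and Gaussian regimes]\label{cor:regimes}
Fix $\varepsilon>0$ and $1/(1+\varepsilon)<\theta<1$. For every $\delta>0$,
\[
 \pi_F\bigl(|R_F/N-H_2^{-1}(\theta)|<\delta\bigr)\xrightarrow{\mathbb P}1 .
\]
Moreover:
\begin{enumerate}
\item[(a)] If $\theta>\theta_\varepsilon$, then $\pi_F(R_F>h)=\exp\{-e^{\ell(h-Nx_N)}\}+\op(1)$, uniformly in $h\in\mathbb Z$.
\item[(b)] If $\theta=\theta_\varepsilon$, then~\eqref{eq:main} holds for $R_F$ with $c_N=Nx_N$ and $\sigma=\Theta(1)$.
\item[(c)] If $\theta<\theta_\varepsilon$, then $\pi_F(\ell(R_F-c_N)\le t\sigma)\to\Pp(G\le t)$ in probability for every $t\in\mathbb R$, where
\[
 \sigma^2\sim\theta N\ln2\,\bigl(r^2+(1-r)^2\bigr)^K\to\infty .
\]
\end{enumerate}
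\end{corollary}
\begin{proof}
By~\eqref{eq:sigma}, $\sigma$ tends to zero in (a), has order one in (b), and diverges in (c). Substitute these into~\eqref{eq:main}. The first assertion follows from $\sigma=o(N)$ and $c_N/N\to r$.
\end{proof}

In the Gaussian regime, the fluctuation at a given solution can be read from the clauses.

\begin{theorem}[The field determines the fluctuation]\label{thm:predictor}
Fix $\varepsilon>0$ and $0<\theta<\theta_\varepsilon$. With $L_F$ as in~\eqref{eq:field}, for every $\delta>0$,
\[
 \pi_F\bigl(|\ell(R_F^\circ-c_N)-L_F|>\delta\sigma\bigr)\xrightarrow{\mathbb P}0 .
\]
If also $\theta>1/(1+\varepsilon)$, the same holds for $R_F$.
\end{theorem}
\begin{proof}
Conditional on $0\in\Sol(F)$, the $M$ clauses are independent with law $\nu_0/(2^K-1)$. Repeat the coupling in the proof of Theorem~\ref{thm:main} with these clauses arriving at rate $2^K-1$. The formulas $F_\pm$ now have laws $\Pp_{\tau_0\pm\xi}$.

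Both $R_F^\circ(0)$ and $L_F(0)$ are nondecreasing under the addition of clauses, and $\E[L_{F_+}(0)-L_{F_-}(0)]\le2\xi$. By Proposition~\ref{prop:planted}, the solution $0$ is exceptional with conditional probability $o(1)$. By symmetry, the expected number of exceptional solutions is $o(\E X)=o(\mu)$. Markov's inequality and $X/\mu\to1$ in probability give the first claim. Theorem~\ref{thm:zhao} gives the second.
\end{proof}

\section{Discussion: the fluctuation transition}\label{sec:discussion}
\paragraph{Two sources of randomness.}
The law in~\eqref{eq:main} is that of
\[
 \Bigl\lceil c_N+\frac{\ln E+\sigma G}{\ell}\Bigr\rceil ,
\]
where $E$ is a mean-one exponential variable independent of $G$. The term $\ln E$ comes from the survival of the last few clusters. The term $\sigma G$ comes from the field, which acts on all clusters together. The constant $\theta_\varepsilon$ appeared in~\cite{Z26} only as a sufficient condition for a second-moment estimate. Corollary~\ref{cor:regimes} shows that it is the exact density below which the fluctuations are unbounded.

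\paragraph{Failure of the first-moment radius.}
Let $\theta<\theta_\varepsilon$. The error in~\eqref{eq:center} is $o(\sigma^2)$. By~\eqref{eq:first}, the planted mean $\E_{\tau_0}Z(A_h)$ crosses one at $h=c_N-(1+o(1))\sigma^2/(2\ell)$. The typical distance exceeds this radius by much more than its fluctuation scale $\sigma$. At radius $c_N$ the mean is $\exp\{(1/2+o(1))\sigma^2\}$, although the count vanishes with probability tending to $1/2$.

\paragraph{An example.}
For $\varepsilon=1$ the isolation regime is $1/2<\theta<1$, and $\theta_\varepsilon\approx0.676$. The exponent $\chi$ decreases from about $0.371$ at $\theta=1/2$ to zero at $\theta_\varepsilon$. The explicit centering $Nx_N$ is therefore valid throughout the isolation regime.

\section{Conclusion}\label{sec:conclusion}
For fixed $\varepsilon>0$, the typical nearest-neighbor distance is $H_2^{-1}(\theta)N+o(N)$ at every fixed density in the isolation regime. Its distribution over the solutions of a typical formula is given by~\eqref{eq:main}. It is Gaussian below $\theta_\varepsilon$ and a discretized Gumbel law above.

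We have not obtained an explicit centering of precision $o(\sigma)$ when $\chi\ge1/2$. The corrections bounded in~\eqref{eq:center} would have to be computed to do so. It also remains open how the law changes when $\theta$ tends to one or $\varepsilon$ tends to zero with $N$.

\section*{Data availability}
No data or simulations were used.

\appendix
\section{Mean shell counts}\label{app:shell}
We prove Lemma~\ref{lem:first} by refining the first-moment calculation of~\cite{Z26}. The expected number of solutions of weight $j$ is
\[
 e_j=\binom Nj e^{-\tau(1-\rho(j))}.
\]
Let $|j-xN|\le2w$. Stirling's formula and $\rho(j)=(1-j/N)^K(1+O(K^2/N))=N^{-\Omega(1)}$ give
\[
 \ln e_j=NH(j/N)-\tau_0\bigl[1-(1-j/N)^K\bigr]-\tfrac12\ln\bigl(2\pi Nr(1-r)\bigr)+\tau_0-\tau+o(\bs).
\]
As a function of a real variable $j$, the sum of the first two terms has derivative $\ell+o(1)$ in this range. Its value at $xN$ is given by~\eqref{eq:root}. Hence
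\begin{equation}\label{eq:ej}
 \ln e_j=\tau_0-\tau+\tfrac12\sigma^2+\ln\frac{1-2r}{1-r}+(\ell+o(1))(j-xN)+o(\bs)=O(w).
\end{equation}
In particular $\E_\tau Z(\Band)\le e^{O(w)}$.

Fix $\beta\in(0,r)$ with $H(\beta)<H(r)/4$. Since $\rho(j)-\rho(j+1)=K\rho(j)/(N-j)$, we have
\[
 e_{j+1}/e_j=(1+o(1))(N-j)/(j+1)\qquad(\beta N\le j\le xN+2w).
\]
This ratio is at least $e^{\ell-o(1)}$, and it equals $e^{\ell+o(1)}$ when $|j-xN|\le2w$. For $|h-xN|\le w$, geometric summation gives
\[
 \E_\tau Z(A_h)\sim\frac{e_h}{1-e^{-\ell}}=\frac{1-r}{1-2r}\,e_h,
\]
which proves~\eqref{eq:first}. In the same way, \eqref{eq:ej} and~\eqref{eq:scales} bound the sum over $\beta N\le j\le xN-w/2$ by $e^{-\Omega(w)}$. For $N/K<j<\beta N$ we have $\rho(j)\le1/e$, so $e_j\le e^{NH(\beta)-\tau/2}=e^{-\Omega(N)}$. This proves the lemma.

\section{Cluster decomposition}\label{app:cluster}
We prove Lemma~\ref{lem:cluster}. Clusters are obtained from forbidden distances, as in~\cite{MMZ05,ART09}. The loose sets below are a version of the core and flippable-set arguments in~\cite{ART09,M18}, and the distance ranges follow~\cite{LZ26}.

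Fix $y\in\Band$ and condition on $y$ being a solution. A point $y'\in\Band$ at distance $d$ from $y$ is then a solution with probability at most
\begin{equation}\label{eq:conditional}
 \exp\{-\tau[1-\rho(|y'|)-\rho(d)]\}.
\end{equation}

\emph{Distances up to $N/K^3$.} Call $I\subseteq[N]$ \emph{loose} for $y$ if there is no clause $C$ of the formula whose support meets $I$ in exactly one coordinate $i$ and which contains $y\oplus\one_{\{i\}}$. Such a clause would contain $y\oplus\one_I$. Thus $I$ is loose whenever $y\oplus\one_I$ is a solution. By the definition, a union of loose sets is loose.

Let $|I|=d\le N/K^3$. The clauses excluded in the definition do not contain $y$, and their $\nu$-mass is
\[
 d\binom{N-d}{K-1}\Big/\binom NK\ge\frac{Kd}N(1-K^{-2}).
\]
If one of them contains $0$, its other $K-1$ support coordinates are zeros of $y$. Those clauses have mass at most $(Kd/N)N^{-\Omega(1)}$. Since $\tau K/N=\theta K\ln2+o(1)$, the set $I$ is loose with conditional probability at most
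\[
 \exp\{-\tau(Kd/N)(1-2K^{-2})\}\le(2\lambda/N)^d.
\]
The expected number of loose sets of size $d$ is therefore at most $(2\lambda)^d/d!$. Summed over $0\le d\le N/K^3$, this is at most $e^{2\lambda}$. Summed over $\eta N\le d\le N/K^3$, it is at most $e^{-\eta N}$, because $\lambda=o(\eta N)$.

\emph{Distances in $(N/K^3,\beta N]$.} Take $\beta$ as in Appendix~\ref{app:shell}. Here $1-\rho(d)\ge\frac12\min\{1,Kd/N\}\ge1/(2K^2)$, while $\rho(|y'|)=N^{-\Omega(1)}$. So~\eqref{eq:conditional} is at most $\exp\{-(\tau_0/3)\min\{1,Kd/N\}\}$. Use $\binom Nd\le(eK^3)^d$ for $d\le N/K$, and $\binom Nd\le e^{NH(\beta)}$ for larger $d$. The expected number of solutions of $\Band$ in this range is at most $e^{-\Omega(N/K^2)}$.

\emph{Larger distances that are not far.} Write $d=(1-\gamma_2-t)N>\beta N$ with $t>\eta$. Then
\[
 \rho(d)\le(\gamma_2+t)^K=o(t^2)
\]
uniformly. Indeed, for $t\le1/K$ the middle term is $O(\kappa)=o(\eta^2)$, and for $t>1/K$ it is at most $(1-\beta)^K=o(K^{-2})$.

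Let $P_x$ be the product Bernoulli measure of mean $x$. By~\eqref{eq:ej}, for $y'\in\Band$,
\[
 e^{-\tau[1-\rho(|y'|)]}=e^{-NH(x)+O(w)}=e^{O(w)}P_x(y').
\]
Under $P_x$, the distance to $y$ is a sum of independent indicators with mean $(1-\gamma_2)N+O(w)$. By~\eqref{eq:conditional} and Hoeffding's inequality, the expected number of solutions of $\Band$ at distance $d$ from $y$ is at most $\exp\{O(w)-(2-o(1))t^2N\}$. The sum over these $d$ is at most $e^{-\eta^2N}$.

\emph{Proof of (a).} The three ranges give the bound $e^{2\lambda}+o(1)$. If $y'$ is far from $y$, then $\rho(d)=O(\kappa)$. By~\eqref{eq:conditional}, the far solutions in $\Band$ have conditional mean at most $e^{O(\sigma^2)}\E_\tau Z(\Band)$. Thus $\E_\tau[Z(\Band)\mid y\in\Sol(F)]\le e^{O(w)}$. Summation over $y$ gives $\E_\tau Z(\Band)^2\le e^{O(w)}$.

\emph{Proof of (b).} Take a union bound over solutions $y\in\Band$, at the cost of a factor $\E_\tau Z(\Band)\le e^{O(w)}$. Outside an event of probability $e^{-\Omega(\eta^2N)}$, two properties hold. No solution in $\Band$ has a loose set of size in $[\eta N,N/K^3]$, and any two solutions in $\Band$ are either far or at distance less than $\eta N$.

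Since $2\eta<1-\gamma_2-\eta$, being at distance less than $\eta N$ is then an equivalence relation on these solutions. Its classes are the clusters. Fix a point $y$ in a cluster. The nonconstant coordinates of the cluster are the union, over its members $y'$, of the sets $\{i:y_i\ne y_i'\}$. Each of these sets is loose for $y$ and has size less than $\eta N$. If the union had size at least $\eta N$, some partial union would be a loose set of size in $[\eta N,2\eta N)$. This is excluded because $2\eta N\le N/K^3$.

Finally, Lemma~\ref{lem:first} excludes weights in $(N/K,xN-w]$ with probability $1-e^{-\Omega(w)}$. This proves (b).

\end{document}
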